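# How Many Local Steps Can a Validator Vouch For? Exact Thresholds for Score-Based Byzantine Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ZenoPS system approves a worker's update when it is aligned with the displacement that a trusted validator obtains from $H$ local SGD steps. This displacement is not a gradient, and it can circulate around the solution. We determine how much alignment is needed to stop Byzantine workers from exploiting the circulation on convex $L$-smooth losses. (1) If the validator passes over $H\ge6$ fixed mini-batches with learning rate $\eta=1/L$, the critical cosine is exactly $\cos(\pi/H)$. Above it, every sequence of approved updates converges when the server step is small enough. Below it, approved updates make a linear regression in three variables diverge, whatever the server step. (2) For randomly sampled mini-batches, we find the critical cosine for every $H\ge 2$ and $\eta<2/L$. (3) For a full-batch validator, any cosine above $1/\sqrt2$ is safe for all $H$. The positive results come from a structure theorem: local training follows the gradient of a surrogate loss, up to a relative error that depends only on $H$ and $\eta L$.

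**Keywords:** distributed; local SGD; Byzantine tolerance; validation; surrogate loss

## 1. Introduction

A learning system that owns a little trusted data can defend itself against any number of malicious workers. It computes a reference update on the trusted data and rejects the messages that point elsewhere. When the reference is a negative gradient, the reason is simple: a short step at an acute angle to it decreases the loss.

To save communication, workers usually send the sum of several local steps. ZenoPS, by Xie, Koyejo and Gupta [1], accommodates this by letting the validator also run $H$ steps. With $v$ the resulting displacement, an update $u$ is approved if

$$\langle u,v\rangle\ge\rho\|v\|^2+\epsilon,\qquad \|u\|^2\le(1+\gamma)\|v\|^2. \tag{1}$$

The convergence bound of [1] assumes bounded gradients and contains a term proportional to $H\eta L$, so it shrinks only when the local run becomes short. The experiments of [1] use $H=8$ and $\rho\approx0$. How the learning rate should affect $\rho$ is left open there.

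We ask a more basic question: **if the validator's data are perfect, is it safe to approve everything that points roughly where the validator went?** For $H>1$ the vector field $v$ need not be a gradient. A model can then travel around a closed loop while every step is at an acute angle to $v$.

The contributions of this paper are as follows:

- We prove that a validator with a fixed mini-batch order is safe when $\rho/\sqrt{1+\gamma}>\cos(\pi/H)$ and unsafe when the inequality is reversed, for $H\ge6$ and $\eta=1/L$.
- We find the exact threshold under random sampling as a function of $H$ and $\eta L$, and we show that the full-batch threshold stays away from both 0 and 1.
- We construct an approximate potential for local training on arbitrary smooth convex losses. It gives convergence under noisy and stale validation, without bounded gradients or bounded heterogeneity.
- We show that any positive fraction of Byzantine workers defeats any fixed test of positive aperture once $H$ is large enough.

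Section 2 reviews earlier work, and Section 3 defines the model. Section 4 explains the method. Section 5 states the results, which are proved in Appendix A. Section 6 evaluates the thresholds, and Section 7 concludes.

## 2. Related Work

Validation against trusted data is used in Zeno [2], Zeno++ [3], FLTrust [4] and Bant [5]. The authors of [6] screen multi-step updates against multi-step references, and report experimentally that attacks gain room as local progress grows. We know of no earlier threshold for this effect. Descent with relative gradient error is well understood [7], and Byzantine robustness has been reduced to inexact gradients [8]. These analyses need the reference vector to be a gradient.

Local training is gradient descent on a surrogate loss when each client repeats steps on one quadratic [9]. Charles and Rush [10] extend this to certain generalized linear models, and show that convexity alone does not make iterated gradient fields conservative. Theorem 2 below gives a surrogate for all smooth convex losses, with the smallest possible worst-case relative error. Fixed-point analyses such as [11] need no surrogate, but do not treat adversarial changes of direction.

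Numerical ranges of products of projections lie in sectors [12]. The sharp angle follows from the recent description of Bargmann invariants [13,14], which corresponds to the case $\eta L=1$ of Lemma A2. Our fixed-order attack is a real version of the regular-polygon configuration that is extremal there. These linear results point to the angle $\pi/(H+1)$. Reaching $\pi/H$, and doing so for nonlinear maps, needs a different argument.

We borrow three classical ideas. Lemma A1 is a multiplier inequality of Popov and Zames–Falb type [15]. Building a potential from a loop inequality follows Rockafellar [16] and Willems [17]. Comparing a gradient trajectory with a proximal step goes back to Brézis [18].

## 3. Preliminaries

### 3.1. Notations

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $H$, $\eta$, $\alpha$ | Number of local steps, local learning rate, server step size |
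| $\lambda=\eta L$ | Normalized learning rate |
| $\Gamma=\sqrt{1+\gamma}$ | Largest approved value of $\Vert u\Vert/\Vert v\Vert$ |
| $\theta=\arccos(\rho/\Gamma)$ | Aperture of the test |
| $v(x)$, $\hat v_t$ | Validation field, and the vector actually used in step $t$ |
| $\tau$, $\xi_t$ | Maximum delay, and error of the validation vector |

We take $\epsilon=0$, as in the experiments of [1], and $|\rho|\le\Gamma$.

### 3.2. Problem Formulation

Let $f(\cdot;z)$ be the loss of mini-batch $z$, where $z$ ranges over a finite set. The validator draws $(z_1,\dots,z_H)$ from a fixed law and computes

$$x^{(0)}=x,\qquad g_h=\eta\nabla f(x^{(h-1)};z_h),\qquad x^{(h)}=x^{(h-1)}-g_h.$$

The *validation field* is $v(x)=\mathbb E[x^{(H)}]-x$. Its zeros are the rest points of unattacked local training. We distinguish four classes of validators:

- **Fixed-order:** the sequence is deterministic.
- **Full-batch:** the sequence is deterministic and constant.
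- **Sampled:** the $z_h$ are independent and identically distributed.
- **General:** the law is arbitrary. This includes reshuffling, and the mean update of federated averaging over heterogeneous clients.

### 3.3. Byzantine Failures

**Definition 1** (Threat model). *In step $t$, the validator holds $\hat v_t=v(x_{t'})+\xi_t$, where $t-1-\tau\le t'\le t-1$. An adversary with full knowledge chooses any $u_t$ that passes (1) against $\hat v_t$. The server sets $x_t=x_{t-1}+\alpha u_t$.*

As in [1], a step is counted only when an update is approved. Since $u_t$ is arbitrary, the model also covers compression and error reset on the workers.

**Definition 2** (Safety). *Take $\xi_t=0$ and $\tau=0$. A test is safe for a class if, for every instance in the class and all sufficiently small $\alpha>0$, we have $v(x_t)\to0$ for every $x_0$ and every adversary. The class has critical cosine $c$ if tests with $\rho/\Gamma>c$ are safe and tests with $\rho/\Gamma<c$ are not.*

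## 4. Methodology

The adversary gains from loops along which $v$ does positive work. We therefore seek the smallest $c$ such that

$$\oint\langle v,dx\rangle\le c\oint\|v\|\,\|dx\|\qquad\text{for every closed polygon.} \tag{2}$$

Gradient fields have $c=0$, and every field has $c\le1$. Inequality (2) produces the following substitute for a loss function.

**Definition 3** (Approximate potential). *Let $v(x_*)=0$. A function $\Phi:\mathbb R^d\to[0,\infty)$ with $\Phi(x_*)=0$ is a $c$-potential if, for all $x,y$,*

$$\Phi(y)\le\Phi(x)-\langle v(x),y-x\rangle+c\|v(x)\|\|y-x\|+2\|y-x\|^2. \tag{3}$$

Such a function is locally Lipschitz, and $\|\nabla\Phi+v\|\le c\|v\|$ wherever it is differentiable.

To prove (2), we expand the loop in a Fourier series. For general validators, this reduces the problem to the numerical range of one $H\times H$ matrix.

Fixed-order validators obey a stronger inequality, which the average of two of them can violate. No argument that survives averaging can prove it. We introduce an auxiliary point $W=x-\sum_h\nu_hg_h$, with weights quadratic in $h$. We bound the circulation by $\cos(\pi/H)$ times a pairing of $v$ with $W$, and we show that $W$ is a nonexpansive function of $x$.

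## 5. Theoretical Analysis

### 5.1. Assumptions

**Assumption 1** (Convexity and smoothness). *Every $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$. Moreover, $0<\lambda<2$ and $H\ge2$.*

**Assumption 2** (Rest point). *There is an $x_*$ with $v(x_*)=0$.*

Assumption 2 holds, for example, if the losses are strongly convex or share a minimizer. Both assumptions are in force throughout. The classes in Definition 2 contain instances of every dimension.

### 5.2. Byzantine Tolerance

Let $\theta_*=\theta_*(H,\lambda)$ be the unique solution in $(0,\pi/2)$ of

$$\theta_*+H\arctan\Big(\frac{\lambda}{2-\lambda}\tan\theta_*\Big)=\pi. \tag{4}$$

In particular, $\theta_*(H,1)=\pi/(H+1)$.

**Theorem 1** (Critical cosines).

*(a) For fixed-order validators with $\lambda=1$ and $H\ge6$, the critical cosine is $\cos(\pi/H)$.*

*(b) For sampled validators, and for general validators, the critical cosine is $\cos\theta_*$.*

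*(c) For full-batch validators with $\lambda=1$, a test is safe if $\rho/\Gamma>1/\sqrt2$ and unsafe if $\rho/\Gamma\le1/9$.*

The safe directions follow from Theorems 2 and 3. The unsafe directions follow from Theorem 4.

### 5.3. Convergence

**Theorem 2** (Surrogate loss). *A $c$-potential exists with*

*(a) $c=\cos(\pi/H)$, for a fixed-order validator with $\lambda\le1$ and $H\ge6$;*

*(b) $c=\cos\theta_*$, for a general validator;*

*(c) $c=1/\sqrt2$, for a full-batch validator with $\lambda\le1$.*

**Theorem 3** (Error bound with noise and delay). *Suppose that a $c$-potential exists and that $\kappa=\rho-c\Gamma>0$. If $\alpha\le\kappa/(8(2\tau+1)\Gamma^2)$, then for every adversary and every $T$,*

$$\frac1T\sum_{t=1}^T\|v(x_{t-1})\|^2\le\frac{8\|x_0-x_*\|^2}{\alpha\kappa T}+\frac{19\Gamma^2}{\kappa^2}\cdot\frac1T\sum_{t=1}^T\|\xi_t\|^2 .$$

The bound holds for every realization. Thus $\xi_t$ may contain both sampling noise and a mismatch between validation and training data.

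### 5.4. Attacks

**Theorem 4** (Approved updates that prevent convergence). *Take $\xi_t=0$ and $\tau=0$.*

*(a) Let $\lambda=1$, $H\ge3$ and $\theta>\pi/H$. There are a noiseless linear regression in $\mathbb R^3$ with $H$ samples and solution 0, a fixed order, a point $x_0\ne0$ and a constant $a>0$ with the following property. For every $\alpha>0$, the adversary can force $\|x_t\|\ge(1+a\alpha)^t\|x_0\|$. Both $\|v(x_t)\|$ and the loss tend to infinity.*

*(b) Let $\theta>\theta_*$. The same divergence occurs for a linear regression with $2H$ samples and a general validator. There is also a sampled validator, with two strongly convex losses on $\mathbb R^4$, for which the adversary keeps $\|v(x_t)\|$ bounded away from 0 for all small $\alpha$.*

*(c) Let $\lambda=1$ and $\rho/\Gamma\le1/9$. There is a full-batch instance on $\mathbb R^4$ for which the adversary keeps $\|v(x_t)\|$ constant and positive for all small $\alpha$.*

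In view of Theorem 3, the constants in Theorem 2(b), and in Theorem 2(a) at $\lambda=1$, are optimal.

**Corollary 1** (A minority suffices). *Let $0\le\rho<\Gamma$, $\lambda=1$ and $H\ge3$. Suppose that the server averages the approved updates, that a fraction $p\in(0,1)$ of them is Byzantine, and that the others equal $v(x_{t-1})$. The divergence in Theorem 4(a) still occurs if*

$$\tan\frac\pi H<\frac{p\sqrt{\Gamma^2-\rho^2}}{1-p+p\rho}.$$

## 6. Numerical Examples

We evaluate the formulas at the synchronous settings of [1], namely $H=8$ and $\gamma=0.6$. These are worst-case values for convex losses. They make no prediction about the neural network experiments in [1].

**Table 2.** Thresholds for $H=8$.

| Validator | $\eta L$ | Critical cosine | Critical $\rho$ |
|---|---|---|---|
| Fixed-order | 1 | 0.92 | 1.17 |
| Sampled | 1 | 0.94 | 1.19 |
| Sampled | 0.5 | 0.73 | 0.93 |
| Sampled | 0.1 | 0.22 | 0.28 |

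A test with $\rho>1$ rejects the validator's own update. In the setting of Theorem 1(a), a safe test that approves this update must therefore have $\gamma\le\tan^2(\pi/H)$, which is about 0.17 for $H=8$.

With $\gamma=0.6$, $\rho\le0$ and 20% Byzantine updates, Corollary 1 applies from $H=11$ onward. For short local runs, (4) gives $\cos\theta_*\sim\frac{\eta L}2\cot\frac{\pi}{2H}$ as $\eta\to0$. The required $\rho$ is then proportional to the learning rate.

## 7. Conclusions

The angle that a multi-step validator can tolerate shrinks like $\pi/H$ when it changes mini-batch at every step of size $1/L$. It stays bounded below when the validator uses one batch throughout.

Several cases remain open. For fixed order, we have the exact value only for $\lambda=1$ and $H\ge6$. For $3\le H\le5$, our bounds are $\cos(\pi/H)$ and $\cos(\pi/(H+1))$. For $H=2$, Theorem 4(c) shows that the formula $\cos(\pi/H)$ fails. We also leave open the exact full-batch constant, tests exactly at the threshold, and the rate at which honest noisy updates pass a safe test.

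## Appendix A. Proofs

We use three standard facts [19].

- The map $g=\eta\nabla f(\cdot;z)$ is cocoercive: $\langle x-y,g(x)-g(y)\rangle\ge\|g(x)-g(y)\|^2/\lambda$. Hence each local step is nonexpansive, so is $I+v$, and $v$ is 2-Lipschitz.
- The fixed points of a nonexpansive map form a convex set.
- For $0<a<1$, the iteration $x\leftarrow x+av(x)$ converges to a zero of $v$ if one exists (Krasnosel'skii–Mann).

### A.1. Circulation for General Validators

A *loop* is a Lipschitz $2\pi$-periodic map into $\mathbb R^d$. Write $\operatorname{avg}$ for the mean over a period, $\|p\|_2^2=\operatorname{avg}\|p\|^2$, and $\hat p(j)\in\mathbb C^d$ for the Fourier coefficients. Define the Hermitian form

$$[p,q]=\sum_{j\ge1}j\,\hat p(j)^*\hat q(j).$$

By Parseval's identity and the Cauchy–Schwarz inequality,

$$\operatorname{avg}\langle p',q\rangle=2\operatorname{Im}[p,q],\qquad 2|[p,q]|\le\|p'\|_2\|q\|_2. \tag{A1}$$

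Let $G$ be the $H\times H$ matrix with $1/\lambda$ on the diagonal, 1 below it and 0 above it. For $g\in\mathbb C^H$, put $Q(g)=(Gg)^*g$. When the entries $g_h$ are vectors, $Q$ denotes the sum over their coordinates.

Fix a mini-batch sequence and let $x$ run through a loop. Then the $g_h$ and $V=\sum_hg_h$ are loops too.

**Lemma A1.** *The number $[x,V]-\sum_{j\ge1}j\,Q(\hat g(j))$ is real and nonnegative.*

**Proof.** Let $y_h=x^{(h-1)}-g_h/\lambda=x-(Gg)_h$. The number equals $\sum_h[y_h,g_h]$.

The function $\langle y_h',g_h\rangle$ is the derivative of $\eta f(x^{(h-1)};z_h)-\|g_h\|^2/(2\lambda)$. Its mean is zero, so $\operatorname{Im}[y_h,g_h]=0$.

For every shift $r$, cocoercivity gives

$$0\le\operatorname{avg}\langle y_h(\cdot+r)-y_h,\;g_h(\cdot+r)-g_h\rangle=4\sum_{j\ge1}(1-\cos jr)\operatorname{Re}\hat y_h(j)^*\hat g_h(j).$$

Integrate against $dr/r^2$ on $(0,\infty)$, using $\int_0^\infty(1-\cos jr)r^{-2}dr=\pi j/2$. The resulting series converges absolutely, and we obtain $\operatorname{Re}[y_h,g_h]\ge0$. □

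**Lemma A2.** *For all $g\in\mathbb C^H$, we have $|\operatorname{Im}Q(g)|\le\cot\theta_*\operatorname{Re}Q(g)$. Equality holds for some $\omega\ne0$ with $\omega^\top G\omega=0$.*

**Proof.** Let $k=(2-\lambda)/\lambda$. The matrix $G+G^\top=kI+\mathbf 1\mathbf 1^\top$ is positive definite, and conjugating $g$ changes the sign of $\operatorname{Im}Q$. Hence the maximum of $|\operatorname{Im}Q|/\operatorname{Re}Q$ is the largest generalized eigenvalue of the Hermitian pair $((G-G^\top)/i,\;G+G^\top)$.

For $\phi\in(0,\pi/2)$, the number $\cot\phi$ is such an eigenvalue exactly when $e^{i\phi}G+e^{-i\phi}G^\top$ is singular. The eigenvectors are the null vectors of this matrix.

A matrix with $a$ on the diagonal, $b$ above it and $b'\ne b$ below it has determinant $(b'(a-b)^H-b(a-b')^H)/(b'-b)$. Here $a=(k+1)\cos\phi$, $b=e^{-i\phi}$ and $b'=e^{i\phi}$. Writing $k\cos\phi+i\sin\phi=re^{i\chi}$, the determinant is

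$$r^H\sin(\phi+H\chi)/\sin\phi,\qquad \chi=\arctan(k^{-1}\tan\phi).$$

Its smallest positive zero is $\theta_*$. For a null vector $\omega$ at $\phi=\theta_*$, multiplying by $\omega^\top$ gives $2\cos\theta_*\,\omega^\top G\omega=0$. □

By Lemmas A1 and A2, $[x,V]$ lies in the convex cone $|\operatorname{Im}|\le\cot\theta_*\operatorname{Re}$. So does its expectation $-[x,v(x)]$. On this cone, $|\operatorname{Im}\zeta|\le\cos\theta_*|\zeta|$. Thus (A1) gives

$$|\operatorname{avg}\langle x',v(x)\rangle|\le c\,\|x'\|_2\,\|v(x)\|_2 \tag{A2}$$

for every loop, with $c=\cos\theta_*$.

### A.2. Circulation for Fixed-Order Validators

Let $\lambda\le1$ and $H\ge6$. Enlarging $L$ if necessary, we take $\lambda=1$. Then $Q(g)=\sum_h\bar S_hg_h$, where $S_h=g_1+\dots+g_h$. Put $\beta=\pi/H$, $s=\sin\beta$, $c=\cos\beta$, $m_h=2h-H-1$, and

$$\nu_h=\frac{H+1}{2H}+\frac{s^2m_h}{H}+\frac{s^4}{c^2H}\Big(\frac{m_h^2}2-\frac{H^2-1}3\Big).$$

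Since $\sum m_h=0$ and $\sum m_h^2=H(H^2-1)/3$,

$$\sum_h\nu_h=\frac{H+1}2-\frac{s^4(H^2-1)}{6c^2}. \tag{A3}$$

**Lemma A3.** *For $g\in\mathbb C^H$, with $V=\sum g_h$ and $Z=\sum\nu_hg_h$,*

$$\operatorname{Re}\big(se^{i\beta}Q(g)\big)\ge c\operatorname{Re}\big(ie^{-i\beta}\bar VZ\big).$$

**Proof.** Let $A(g)=2\operatorname{Re}(se^{i\beta}Q(g))$.

First suppose that $V=0$. Then $S_0=S_H=0$, and $Q=\sum_h\bar S_h(S_h-S_{h-1})$ is a circulant form in $S$. Its eigenvalues are $1-e^{-2ij\beta}$ for $0\le j<H$, and

$$\operatorname{Re}\big(e^{i\beta}(1-e^{-2ij\beta})\big)=2\sin(j\beta)\sin((j-1)\beta)\ge0.$$

Hence $A(g)\ge0$ whenever $V=0$.

For general $g$, let $w_h=(1+e^{i\beta}s^2m_h/c)/H$. These entries sum to 1, so $A(g-Vw)\ge0$. It suffices to prove the identity

$$A(g-Vw)=A(g)-2c\operatorname{Re}\big(ie^{-i\beta}\bar VZ\big). \tag{A4}$$

Expanding the left side gives $A(g)-2\operatorname{Re}(\bar V\sum_hb_hg_h)+|V|^2A(w)$, where

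$$b_h=se^{i\beta}P_h+se^{-i\beta}(1-P_{h-1}),\qquad P_h=\sum_{j\le h}\bar w_j=\frac hH-\frac{e^{-i\beta}s^2}{cH}h(H-h).$$

Write $\equiv$ for equality up to a term independent of $h$. We have $h(H-h)+(h-1)(H-h+1)=(H^2-1-m_h^2)/2$, so

$$\begin{aligned}
b_h&\equiv sc(P_h-P_{h-1})+is^2(P_h+P_{h-1})\\
&\equiv\frac{(e^{-i\beta}s^3+is^2)m_h}{H}+\frac{ie^{-i\beta}s^4m_h^2}{2cH}\equiv ie^{-i\beta}c\,\nu_h.
\end{aligned}$$

The two sides of (A4) therefore differ by a constant multiple of $|V|^2$. At $g=\mathbf 1$, the left side equals $(s^4/c^2)A(m)=s^5H(H^2-1)/(3c)$. The right side equals $scH(H+1)-2scH\sum\nu_h$, which is the same by (A3). So the constant is zero. □

**Lemma A4.** *The weights $\nu_h$ are positive, and for all $y_0,\dots,y_H\in\mathbb R$,*

$$E(y):=y_0^2-2\sum_{h=1}^H\nu_hy_h(y_{h-1}-y_h)\ge0.$$

**Proof.** *Case $H\ge10$.* Put $\delta_h=\nu_{h+1}-\nu_h=\frac{2s^2}H\big(1+(2h-H)\tan^2\beta\big)$. Summation by parts gives

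$$E(y)=(1-\nu_1)y_0^2+\sum_{h=1}^H\nu_h(y_{h-1}-y_h)^2+\nu_Hy_H^2-\sum_{h=1}^{H-1}\delta_hy_h^2.$$

We have $s^2\le10/H^2$ and $\tan^2\beta\le11/H^2$. Hence $(H-2)\tan^2\beta\le1$, and all $\delta_h\ge0$.

The last term in the definition of $\nu_1$ is nonnegative, so $\nu_1\ge\frac12+\frac1{2H}-\frac{10}{H^2}\ge0.45$. By (A3) and monotonicity, $\nu_1\le0.55$. Set $y_{-1}=y_{H+1}=0$ and $D=\sum_{h=0}^{H+1}(y_h-y_{h-1})^2$. The first three terms of $E$ then sum to at least $0.45D$.

Cauchy–Schwarz on each side of the index $h$ gives $y_h^2\le R_hD$, where $R_h=(h+1)(H+1-h)/(H+2)$. Since $R_h=R_{H-h}$, the part of $\delta_h$ proportional to $2h-H$ cancels in the following sum:

$$\sum_{h=1}^{H-1}\delta_hR_h=\frac{2s^2}H\Big(\frac{(H+1)(H+3)}6-\frac{2(H+1)}{H+2}\Big)\le\frac{10(H^2+4H-8)}{3H^3}\le0.44.$$

Thus $E\ge0.01D\ge0$.

*Case $6\le H\le9$.* Define $p_0=1$ and $p_h=2\nu_h-\nu_h^2/p_{h-1}$. Completing squares gives

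$$E(y)=\sum_{h=1}^Hp_{h-1}\Big(y_{h-1}-\frac{\nu_h}{p_{h-1}}y_h\Big)^2+p_Hy_H^2.$$

All $\nu_h$ and $p_h$ are positive, as the following rounded values show.

| $H$ | $\nu_1,\dots,\nu_H$ | $p_1,\dots,p_H$ |
|---|---|---|
| 6 | .387, .359, .387, .470, .609, .803 | .62, .51, .48, .48, .45, .16 |
| 7 | .423, .414, .430, .472, .538, .629, .745 | .67, .57, .54, .53, .53, .51, .40 |
| 8 | .445, .444, .456, .480, .516, .566, .627, .702 | .69, .60, .57, .55, .55, .55, .54, .49 |
| 9 | .461, .463, .471, .487, .510, .539, .575, .619, .669 | .71, .62, .59, .57, .56, .56, .56, .56, .53 |

□

**Lemma A5.** *The map $W(x)=x-\sum_h\nu_hg_h(x)$ is nonexpansive.*

**Proof.** Take two starting points with difference $X$. Let $\Delta_h$ be the difference of their $g_h$, and put $S_h=\sum_{j\le h}\Delta_j$ and $Z=\sum\nu_h\Delta_h$.

Cocoercivity gives $\langle X-S_h,\Delta_h\rangle\ge0$. Lemma A4, applied in each coordinate to $y_h=Z-S_h$, gives $2\sum\nu_h\langle S_h,\Delta_h\rangle\ge\|Z\|^2$. Together these yield $2\langle X,Z\rangle\ge\|Z\|^2$, that is, $\|X-Z\|\le\|X\|$. □

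Now let $x$ be a loop and $Z=\sum\nu_hg_h$. Lemma A1, followed by Lemma A3 at each frequency and coordinate, gives

$$\operatorname{Re}\big(se^{i\beta}[x,V]\big)\ge c\operatorname{Re}\big(ie^{-i\beta}[V,Z]\big)=-c\operatorname{Re}\big(ie^{i\beta}[Z,V]\big).$$

Add $c\operatorname{Re}(ie^{i\beta}[x,V])$ to both sides and use $se^{i\beta}+ice^{i\beta}=i$. Then

$$-\operatorname{Im}[x,V]\ge c\operatorname{Re}\big(ie^{i\beta}[W(x),V]\big)\ge-\frac c2\|W(x)'\|_2\|V\|_2\ge-\frac c2\|x'\|_2\|V\|_2,$$

by (A1) and Lemma A5. Here $V=-v(x)$. Applying the inequality to both orientations of the loop proves (A2) with $c=\cos(\pi/H)$.

### A.3. Proof of Theorem 2

*Parts (a) and (b).* Parametrize a closed polygon with speed proportional to $\|v\|+\varepsilon$. By (A2),

$$\oint\langle v,dx\rangle\le2\pi c\,\|x'\|_2\,\big\|\,\|v\|+\varepsilon\big\|_2=c\oint(\|v\|+\varepsilon)\|dx\|.$$

Letting $\varepsilon\to0$ proves (2).

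Give a polygonal path the cost $\int(c\|v\|\|dx\|-\langle v,dx\rangle)$. Let $\Phi(x)$ be the infimum of the costs of paths from $x_*$ to $x$. Closed paths have nonnegative cost, so $\Phi$ is finite and $\Phi(x_*)=0$. Also, $\Phi(y)-\Phi(x)$ is at most the cost of the segment from $x$ to $y$. Since $v$ is 2-Lipschitz and $c<1$, this gives (3). In particular, $\Phi$ is continuous.

It remains to show that $\Phi\ge0$. By (3), $\Phi$ does not increase along the iteration $x\leftarrow x+\frac{1-c}2v(x)$. The iteration converges to a zero $x_\infty$ of $v$. The zeros form a convex set, so the segment from $x_\infty$ to $x_*$ costs nothing. Hence $0=\Phi(x_*)\le\Phi(x_\infty)\le\Phi(x)$.

*Part (c).* Let $F$ be the common loss. Each local step strictly decreases $F$ unless the gradient vanishes, so $x_*$ minimizes $F$. Define

$$\Phi(x)=\min_p\big\{H\eta(F(p)-F(x_*))+\tfrac12\|x-p\|^2\big\}.$$

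This Moreau envelope is nonnegative and 1-smooth, and it vanishes at $x_*$. With $p$ the minimizer, its gradient is $a=x-p=H\eta\nabla F(p)$.

Since $\eta\le1/L$, smoothness and convexity give

$$\|x^{(h)}-p\|^2-\|x^{(h-1)}-p\|^2\le2\eta\big(F(p)-F(x^{(h)})\big)\le2\eta\big(F(p)-F(x^{(H)})\big).$$

Sum over $h$, use convexity at $p$, and note that $x^{(H)}-p=a+v$. We get $\|a+v\|^2-\|a\|^2\le-2\langle a,a+v\rangle$. This rearranges to $\|a+v\|^2\le\|v\|^2/2$, and (3) follows. □

### A.4. Proof of Theorem 3

Let $e_t=\hat v_t-v(x_{t-1})$. By (3) and (1),

$$\Phi(x_t)-\Phi(x_{t-1})\le-\alpha\kappa\|\hat v_t\|^2+2\alpha\Gamma\|e_t\|\|\hat v_t\|+2\alpha^2\Gamma^2\|\hat v_t\|^2.$$

Put $a^2=\sum_{t\le T}\|\hat v_t\|^2$, $b^2=\sum_{t\le T}\|\xi_t\|^2$ and $R=\|x_0-x_*\|$. Since $v$ is 2-Lipschitz,

$$\|e_t\|\le\|\xi_t\|+2\alpha\Gamma\sum_{\max(1,t-\tau)\le j<t}\|\hat v_j\|.$$

Hence $(\sum\|e_t\|^2)^{1/2}\le b+2\alpha\Gamma\tau a$. Summing over $t$, with $\Phi\ge0$ and $\Phi(x_0)\le2R^2$, gives

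$$\alpha\kappa a^2\le2R^2+2\alpha\Gamma ab+2(2\tau+1)\alpha^2\Gamma^2a^2.$$

The last term is at most $\alpha\kappa a^2/4$, and $2\Gamma ab\le\kappa a^2/4+4\Gamma^2b^2/\kappa$. Therefore

$$a^2\le\frac{4R^2}{\alpha\kappa}+\frac{8\Gamma^2b^2}{\kappa^2}.$$

Finally, $\kappa\le\Gamma$ implies $2\alpha\Gamma\tau\le1/8$. So $\sum\|v(x_{t-1})\|^2\le(9a/8+b)^2\le2a^2+3b^2$, which gives the claim. □

### A.5. Proofs of Theorem 4 and Corollary 1

*The regression problems.* Take $\omega\in\mathbb C^H\setminus\{0\}$ with $\omega^\top G\omega=0$. Let $\Omega=[\operatorname{Re}\omega,\operatorname{Im}\omega]\in\mathbb R^{H\times2}$, $B=G\Omega$, and $N=B^\top G^{-1}B=\Omega^\top G^\top\Omega$. Then

$$N_{11}-N_{22}+i(N_{12}+N_{21})=0,\qquad N_{11}+N_{22}+i(N_{12}-N_{21})=Q(\omega).$$

So $N$ is a positive multiple of a rotation through the angle $\pm\psi$, where $\psi=|\arg Q(\omega)|$.

Let $a_h^\pm\in\mathbb R^3$ be the rows of $K_\pm=[\varepsilon B,\pm\mathbf 1]$. Give the sample $a_h^\pm$ the loss $\frac L2\langle a_h^\pm,x\rangle^2/\|a_h^\pm\|^2$. In a pass over the samples of one sign, $g_h=\delta_ha_h$, where

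$$\|a_h\|^2\delta_h/\lambda+\sum_{j<h}\langle a_h,a_j\rangle\delta_j=\langle a_h,x\rangle.$$

This system reads $G_\varepsilon\delta=K_\pm x$, with the same matrix $G_\varepsilon=G+O(\varepsilon^2)$ for both signs. The displacement is therefore $-M_\pm x$, where

$$M_\pm=K_\pm^\top G_\varepsilon^{-1}K_\pm=\begin{pmatrix}\varepsilon^2B^\top G_\varepsilon^{-1}B&\pm\varepsilon B^\top G_\varepsilon^{-1}\mathbf 1\\ \pm\varepsilon\mathbf 1^\top G_\varepsilon^{-1}B&\mathbf 1^\top G_\varepsilon^{-1}\mathbf 1\end{pmatrix}.$$

*Part (a).* Take $\omega_h=e^{2\pi ih/H}$ and the field $v=-M_+x$. For $H\ge3$, we have $\sum\omega_h=\sum\omega_h^2=0$, so $\omega^\top G\omega=0$. Also $Q(\omega)=H/(1-e^{2\pi i/H})$, so $\psi=\pi/2-\pi/H$.

Call the blocks of $M_+$ by the names $M_{11},M_{12},M_{21},M_{22}$. Since $\mathbf 1^\top\Omega=0$, we have $M_{21}=O(\varepsilon^3)$, while $M_{22}\to1$. The plane $\Pi=\{(y,\ell y):y\in\mathbb R^2\}$ is invariant if the row vector $\ell$ solves

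$$M_{21}+M_{22}\ell=\ell(M_{11}+M_{12}\ell).$$

The implicit function theorem gives a solution with $\ell=O(\varepsilon^3)$. On $\Pi$, the matrix acts as $y\mapsto\varepsilon^2(N+O(\varepsilon^2))y$. Hence the angle between $v(x)$ and $-x$ tends to $\psi$ as $\varepsilon\to0$, uniformly on $\Pi\setminus\{0\}$.

Fix $\theta'$ with $\pi/2-\psi<\theta'<\min(\theta,\pi/2)$, and then fix a small $\varepsilon$. At $x\in\Pi$, let $u$ be the vector $\Gamma v(x)$ rotated within $\Pi$ by $\theta'$, away from $-x$. This update passes (1).

The angle between $u$ and $-x$ stays in a compact subinterval of $(\pi/2,\pi)$. Thus $\langle u,x\rangle\ge a\|x\|^2$ for some $a>0$, and $\|x+\alpha u\|\ge(1+a\alpha)\|x\|$. The iterates remain in $\Pi$, where $\|v(x)\|$ is at least a positive multiple of $\|x\|$. Since $v(x)$ is a linear function of the residuals $\langle a_h,x\rangle$, the loss also diverges.

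*Corollary 1.* Let the Byzantine workers send $\Gamma v$ rotated within $\Pi$ by $\theta$, away from $-x$. The average update is a fixed positive multiple of $v$, rotated by the angle $\theta'$ with

$$\tan\theta'=\frac{p\sqrt{\Gamma^2-\rho^2}}{1-p+p\rho}.$$

By hypothesis, $\pi/H<\theta'<\pi/2$, so the argument above applies.

*Part (b), divergence.* Take $\omega$ from Lemma A2, so that $\psi=\pi/2-\theta_*$. Let the validator choose one sign for the whole pass, uniformly at random. The matrix $(M_++M_-)/2$ is block diagonal, with upper block $\varepsilon^2(N+O(\varepsilon^2))$. The attack of part (a) applies in $\Pi=\mathbb R^2\times\{0\}$. Fix such an $\varepsilon$.

*Part (b), independent sampling.* We add a coordinate that records the past samples. For small $\varsigma>0$, put

$$C_h^\pm=(1-2\varsigma)L\,\frac{a_h^\pm(a_h^\pm)^\top}{\|a_h^\pm\|^2}+\varsigma LI.$$

Let $\bar M$ be the mean over both signs of $I-(I-\eta C_H^\pm)\cdots(I-\eta C_1^\pm)$. The two products are conjugate under $\operatorname{diag}(1,1,-1)$, so $\bar M$ is block diagonal. It tends to $(M_++M_-)/2$ as $\varsigma\to0$.

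Choose $\mu\in(\varsigma L,(1-\varsigma)L)$ such that $q=1-\eta\mu$ is transcendental. Write points of $\mathbb R^4$ as $x=(r,y)\in\mathbb R\times\mathbb R^3$. For a word $w=(z_1,\dots,z_h)\in\{\pm1\}^h$, including the empty word, let

$$o_w=\Big((1-q)\sum_{j\le h}z_jq^{h-j},\;0\Big).$$

These points are distinct because $q$ is transcendental. For a nonempty word of length $h$, let $C_w=C_h^{z_1}$. For $z=\pm1$, define

$$f(x;z)=\frac\mu2\|x-(z,0)\|^2+\frac12\sum_{|w|<H}\chi(\|x-o_w\|)\;y^\top(C_{wz}-\mu I)y.$$

Here $\chi(t)=\chi_0(\iota\log(t/t_0))$, where $\chi_0$ is smooth and decreases from 1 on $(-\infty,-1]$ to 0 on $[0,\infty)$. The radius $t_0$ is small enough to make the supports disjoint.

The Hessian of $f(\cdot;z)$ is a convex combination of $\mu I$ and $\operatorname{diag}(\mu,C_{wz})$, plus an error of size $O(L\sup_t(t|\chi'|+t^2|\chi''|))=O(\iota L)$. For small $\iota>0$, both losses are therefore strongly convex and $L$-smooth.

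Near $o_w$, a step on sample $z$ is the affine map $(r,y)\mapsto(qr+(1-q)z,\,(I-\eta C_{wz})y)$, which sends $o_w$ to $o_{wz}$. With independent uniform signs, it follows that near the origin

$$v(r,y)=-\big((1-q^H)r,\;\bar My\big).$$

In particular, Assumption 2 holds.

Take a small circle about the origin in $\{0\}\times\Pi$. For small $\varsigma$, at each point of the circle, $v\ne0$ and one of the two tangents makes an angle less than $\theta'<\theta$ with $v$. The chord of length $\alpha\Gamma\|v\|$ in that direction deviates from the tangent by an angle $O(\alpha)$. For small $\alpha$, this chord divided by $\alpha$ passes (1). The adversary can thus keep the model on the circle forever.

*Part (c).* By scaling the loss, take $L=\eta=1$. Identify $\mathbb R^4$ with $\mathbb C^2$. Let $b_1=(3+4i,\,9-8i)$, $b_2=(0,5)$, and

$$J(x)=\max\{|b_1^*x|-50,\;|b_2^*x|\}.$$

Let $F$ be the Moreau envelope of $J$ with parameter 1. It is convex and 1-smooth, and a gradient step on $F$ is a proximal step on $J$.

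Put $x^{(0)}=(13+4i,\,14-8i)$, $x^{(1)}=(10,5)$ and $x^{(2)}=(10,0)$.

- We have $b_1^*x^{(1)}=75$ and $J(x^{(1)})=25$. Hence $x^{(0)}-x^{(1)}=b_1\in\partial J(x^{(1)})$.
- We have $|b_1^*x^{(2)}|=50$ and $J(x^{(2)})=0$. Hence $x^{(1)}-x^{(2)}=b_2\in\partial J(x^{(2)})$, and $x^{(2)}$ minimizes $J$.

For every $H\ge2$, therefore, $v(x^{(0)})=-b_1-b_2$. The loss is invariant under $x\mapsto e^{i\phi}x$. Along the whole circle $\{e^{i\phi}x^{(0)}\}$, the cosine between $v$ and one of the tangents is thus

$$\frac{|\operatorname{Im}\,(x^{(0)})^*v(x^{(0)})|}{\|x^{(0)}\|\,\|v(x^{(0)})\|}=\frac{40}{\sqrt{445\cdot285}}>\frac19.$$

The chord attack keeps the model on this circle, where $\|v\|$ is constant. □
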